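\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short envelope proof for convex separable problems\\
with linear and box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Amico, Sanguinetti and Palomar gave a finite algorithm that minimizes a
separable convex function under bounds on the variables and on their partial
sums. We prove its correctness by one comparison. The pointwise maximum of two
sequences of partial sums turns any feasible point that disagrees with the first
iteration into a cheaper one that agrees with it. Induction then shows that the
solution exists, is unique, and is the output of the algorithm. No optimality
conditions and no polymatroid theory are used.
\end{abstract}

\section{Introduction}

This note concerns the problem
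\begin{align}\label{P}
(\mathcal P):\quad \min_{x\in\mathbb R^N}\quad & F(x)=\sum_{n=1}^N f_n(x_n)\\
\text{subject to}\quad & x_1+\dots+x_n\le\rho_n,\qquad
l_n\le x_n\le u_n,\qquad n=1,\dots,N,\nonumber
\end{align}
with $\rho_n\in\mathbb R$ and $-\infty\le l_n<u_n\le+\infty$. Each $f_n$ is
strictly convex and continuously differentiable on $(l_n,u_n)$, and its values at
the endpoints are its limits there. A point is called \emph{feasible} if it meets
the constraints and has finite cost.

Many power allocation tasks in MIMO and relay systems have this form. D'Amico,
Sanguinetti and Palomar \cite[Theorem~1]{DSP} express the solution through
multipliers that a finite procedure computes block by block. Our contribution is
a simpler proof of their theorem. It allows infinite bounds, needs no reduction
to decreasing $f_n$, and uses only elementary calculus.

Earlier proofs check the complete output against an optimality criterion. The
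one omitted from \cite{DSP} occupies four appendices of \cite{DSPj}. These reduce
the problem to decreasing functions, characterize the solution by complementarity
conditions, show that the algorithm meets those conditions, and study the
equations it solves. For a closely related algorithm, Padakandla and Sundaresan
\cite{PS} show that the levels found in successive iterations are ordered and
then verify the Karush--Kuhn--Tucker conditions, on which Wang \cite{Wang} also
relies. Akhil, Singh and Sundaresan \cite{ASS}, and later \cite{AS}, pass to a
polymatroid, where the exchange criterion of Groenevelt \cite{Gro} applies. The
proof below needs no such criterion and no order between the levels. It looks at
one iteration and improves any competitor by the explicit formula \eqref{env}.

The ingredients are classical. Splitting at a tight constraint underlies the
decomposition methods of \cite{Fuj,Gro}, and viewing partial sums as a curve
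underlies the taut string of \cite{Vei}. Comparison with a pointwise maximum is a
standard device of lattice programming \cite{Top}, and adding a multiple of
$\sum_n x_n$ to the cost is the usual Lagrangian argument \cite{Eve}. We have not
found their combination in Lemma~\ref{L} in earlier work on $(\mathcal P)$.

\section{Preliminary results}

Capital letters denote partial sums: $X_n=x_1+\dots+x_n$ with $X_0=0$, and
likewise for $y$ and $z$. The function $h_n=-f_n'$, extended to $l_n$ and $u_n$
by limits, is continuous and strictly decreasing. Following \cite{DSP}, for
$\varsigma\in[0,+\infty]$ let
\[
\xi_n(\varsigma)=
\begin{cases}
u_n & \text{if } \varsigma<h_n(u_n),\\
h_n^{-1}(\varsigma) & \text{if } h_n(u_n)\le\varsigma<h_n(l_n),\\
l_n & \text{if } h_n(l_n)\le\varsigma .
\end{cases}
\]
We need two facts. The first is immediate, and the second follows from the sign
of $\varsigma-h_n(t)$.
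\begin{itemize}
\item[\bf a)] The map $\xi_n:[0,+\infty]\to[l_n,u_n]$ is continuous and
non-increasing, and $\xi_n(+\infty)=l_n$.
\item[\bf b)] For finite $\varsigma$, the quantity $f_n(t)+\varsigma t$ strictly
decreases as $t$ moves toward $\xi_n(\varsigma)$, from either side.
\end{itemize}

As in \cite{DSP}, we assume that a feasible point exists and that $l_n$ is finite
whenever $f_n$ is increasing, that is, $\xi_n(0)>-\infty$. We also assume, as
\cite{DSP} does tacitly, that $\sum_n\xi_n(\varsigma)$ is never of the form
$\infty-\infty$. This costs no generality, since otherwise the algorithm cannot
complete its first iteration (Remark~3).

\begin{lemma}\label{L}
Let $\mu\in[0,+\infty]$ and $y_n=\xi_n(\mu)$. Suppose that $Y_n\le\rho_n$ for all
$n$ and that $Y_k=\rho_k$ for some $k$. If a feasible point $x$ does not begin
with $y_1,\dots,y_k$, then there is a feasible point $z$ that does, with
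$F(z)<F(x)$.
\end{lemma}

\noindent\textit{Proof}: The level $\mu$ is finite. Otherwise $y_n=l_n\le x_n$
for all $n$, and $X_k\le\rho_k=Y_k$ would force $x_n=y_n$ for $n\le k$. Define
$z$ by its partial sums:
\begin{equation}\label{env}
Z_n=Y_n\quad(n\le k),\qquad\qquad Z_n=\max\{X_n,Y_n\}\quad(n\ge k).
\end{equation}
The two rules agree at $n=k$ because $X_k\le Y_k$. Every $Z_n$ is finite, even if
some $y_n$ with $n>k$ is $-\infty$. Clearly $z_n=y_n$ for $n\le k$,
$Z_n\le\rho_n$ for all $n$, and $Z_N\ge X_N$. For $n>k$ we have
$Z_n=\max\{X_{n-1}+x_n,\,Y_{n-1}+y_n\}$, and hence
\[
Z_{n-1}+\min\{x_n,y_n\}\;\le\; Z_n\;\le\; Z_{n-1}+\max\{x_n,y_n\}.
\]
Thus every $z_n$ lies between $x_n$ and $y_n=\xi_n(\mu)$, and in particular in
$[l_n,u_n]$. Since $z\ne x$, summing {\bf b)} over $n$ gives
\[
F(z)+\mu Z_N<F(x)+\mu X_N .
\]
As $\mu\ge0$ and $Z_N\ge X_N$, we get $F(z)<F(x)$. \hfill$\blacksquare$

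\section{The main result}

We recall the procedure of \cite{DSP}. It is stated there for decreasing $f_n$,
in which case $\xi_i(0)=u_i$ and the test in step~1 compares $\gamma_n$ with
$\sum_{i=j+1}^n u_i$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1.} Start from $j=0$ and $\gamma_n=\rho_n$ for all $n$. Repeat the
following until $j=N$.
\begin{enumerate}
\item For each $n>j$, let $c_n(\varsigma)=\sum_{i=j+1}^n\xi_i(\varsigma)$. If
$c_n(0)\le\gamma_n$, put $\varsigma_n^\star=0$. Otherwise let
$\varsigma_n^\star\in(0,+\infty]$ be a root of $c_n(\varsigma)=\gamma_n$.
\item Let $\mu=\max_{n>j}\varsigma_n^\star$, and let $k$ be the last index
attaining this maximum.
\item For $j<n\le k$, put $\sigma_n^\star=\mu$.
\item For $n>k$, replace $\gamma_n$ by $\gamma_n-\gamma_k$. Then replace $j$ by
$k$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{T}
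All the roots required by Algorithm~1 exist, and it stops after at most $N$
iterations. However the roots are chosen,
\[
x_n^\star=\xi_n(\sigma_n^\star),\qquad n=1,\dots,N,
\]
is the unique solution of $(\mathcal P)$. If the smallest root is always chosen,
then, with $\sigma_{N+1}^\star=0$, the Lagrange multiplier conditions
\begin{equation}\label{mult}
\sigma_n^\star\ge\sigma_{n+1}^\star,\quad
\text{with equality whenever } X_n^\star<\rho_n,
\end{equation}
hold for $n=1,\dots,N$.
\end{theorem}

\noindent\textit{Proof}: We use induction on $N$, the case $N=0$ being empty. In
the first iteration, feasibility gives $c_n(+\infty)=l_1+\dots+l_n\le\rho_n$. By
{\bf a)} and the intermediate value theorem, each equation to be solved therefore
has a nonempty closed set of roots. Put $y_n=\xi_n(\mu)$ for \emph{all} $n$. Since
$\mu\ge\varsigma_n^\star$,
\begin{equation}\label{Y}
Y_n=c_n(\mu)\le c_n(\varsigma_n^\star)\le\rho_n,\qquad n=1,\dots,N.
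\end{equation}

If $\mu=0$, then $k=N$, every $\sigma_n^\star$ is $0$, and $x^\star=y$. This point
meets the constraints by \eqref{Y}, and by {\bf b)} it is the only minimizer of
$F$ on the whole box.

If $\mu>0$, then $\mu=\varsigma_k^\star$ is a root, so $Y_k=\rho_k$. By
Lemma~\ref{L}, feasible points beginning with $y_1,\dots,y_k$ exist, and every
other feasible point costs strictly more than one of them. So we may fix
$x_n=y_n=x_n^\star$ for $n\le k$. What remains is a feasible instance of
$(\mathcal P)$ in $x_{k+1},\dots,x_N$ with right-hand sides $\rho_n-\rho_k$. The
later iterations are exactly Algorithm~1 applied to this instance. By induction
they return its unique solution in at most $N-k$ iterations, so $x^\star$ is the
unique solution of $(\mathcal P)$.

Finally, with smallest roots, \eqref{mult} is trivial for $n<k$ and holds by
induction for $n>k$. At $n=k$ the constraint is tight. Also
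$\sigma_{k+1}^\star\le\mu$, because \eqref{Y} gives
$\sum_{i=k+1}^m\xi_i(\mu)\le\rho_m-\rho_k$ for all $m>k$, so that no smallest root
in the second iteration exceeds $\mu$. \hfill$\blacksquare$

\subsection{Numerical example and graphical interpretation}

Picture the partial sums of a point as a curve under the ceiling
$n\mapsto\rho_n$. The first iteration raises $\mu$, and so lowers the curve $Y$,
until $Y$ fits under the ceiling and touches it at $k$. No feasible curve $X$ can
pass above that contact point. The curve $Z$ follows $Y$ up to the contact and the
higher of $X$ and $Y$ afterwards.

In the example of \cite{DSP}, $f_n(t)=w_ne^{-t}$ with $w=(2,\,5,\,8,\,0.5)$,
$l_n=-\infty$ and $u=(0.4,\,-1.2,\,2,\,-1.8)$, and $\rho$ is as in the table. The
first iteration gives $\mu=2e^{0.8}\approx4.451$ and $k=2$. The table applies
\eqref{env} to one feasible $x$.
\[
\begin{array}{c|r|rrr|rrr}
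n&\rho_n&X_n&Y_n&Z_n&x_n&y_n&z_n\\\hline
1& 0.2&-1  &-0.8  &-0.8&-1  &-0.8  &-0.8\\
2&-2  &-2.5&-2    &-2  &-1.5&-1.2  &-1.2\\
3& 1.1&-0.5&-1.414&-0.5& 2  & 0.586& 1.5\\
4&-1.9&-2.5&-3.6  &-2.5&-2  &-2.186&-2
\end{array}
\]
Each $z_n$ lies between $x_n$ and $y_n$, and the cost falls from
$F(x)\approx32.62$ to $F(z)\approx26.53$. The second iteration settles the last
two variables and gives $x^\star=(-0.8,\,-1.2,\,1.9,\,-1.8)$, with
$F(x^\star)\approx25.27$.

\subsection{Remarks}

The following comments explain the statement of Theorem~\ref{T} and play no part
in its proof.

1) Conditions \eqref{mult} are those of \cite[Eq.~(20)]{DSPj}. We did not use them
to prove optimality, but they justify the name ``multipliers''. When
$\sigma_1^\star$ is finite, the numbers
$\lambda_n=\sigma_n^\star-\sigma_{n+1}^\star$ are non-negative and vanish on slack
constraints. The Lagrangian $F(x)+\sum_n\lambda_n(X_n-\rho_n)$ equals
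$\sum_n[f_n(x_n)+\sigma_n^\star x_n]$ up to a constant, so $x^\star$ minimizes it
on the box by {\bf b)}. If $l_1+\dots+l_n<\rho_n$ for all $n$, then $+\infty$ is
not a root in the first iteration, and $\sigma_1^\star$ is indeed finite.

2) The roots are treated as unique and finite in \cite{DSP}, but they need be
neither. With $f_1(t)=(t-1)^2/2$ and $f_2(t)=(t-3)^2/2$ on $[0,1]$, the equation
$c_2(\varsigma)=1$ holds throughout $[1,2]$. With $N=1$, $f_1(t)=-\sqrt t$ on
$[0,1]$ and $\rho_1=0$, the only root is $+\infty$. Theorem~\ref{T} covers both
situations.

3) Suppose that $\xi_a(\varsigma_0)=+\infty$ and $\xi_b(\varsigma_0)=-\infty$ for
some $a$, $b$ and $\varsigma_0$. By {\bf a)}, the sum $c_N$ of the first iteration
has a term $+\infty$ for $\varsigma\le\varsigma_0$ and a term $-\infty$ for
$\varsigma\ge\varsigma_0$. Step~1 then asks for a root that does not exist, so any
version of the theorem must exclude this case. It can occur, and $(\mathcal P)$
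may then have no solution. Take $f_1(t)=e^t-t$ on $(-\infty,0]$,
$f_2(t)=e^{-t}-t$ on $[0,+\infty)$ and $\rho_1=\rho_2=0$. Then
$\xi_1(1)=-\infty$ and $\xi_2(1)=+\infty$. The cost is positive at every feasible
point, while $F(-t,t)=2e^{-t}\to0$ as $t\to+\infty$.

\section{Conclusions}

The theorem of \cite{DSP} rests on one observation: the upper envelope of two
curves under a ceiling stays under the ceiling, and its increments lie between
theirs. This shows that the block fixed by the first iteration is correct, and
induction does the rest.

\end{document}
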